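\documentclass[a4paper,10pt]{article}
\usepackage{amsthm,amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}

\title{Everywhere Differentiable Control Lyapunov Functions for Brockett
Integrators with at Least Three Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A driftless system with $n$ states and $m<n$ independent inputs has no continuously differentiable control Lyapunov
function. It is shown that such a system can have an everywhere differentiable one, with a locally uniform rate of
decrease. The function is given explicitly for the Brockett integrator with one extra integrator, and for its analogues
with any number $m\ge 3$ of inputs and one constraint. With this goal function the standard Speed-Gradient algorithm is
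globally stabilizing, and the closed-loop solutions are unique and smooth. Locally, such a function exists for every
smooth driftless system with $m=n-1\ge 3$ whose input fields and their first brackets span the state space. It is
locally H\"older continuous with exponent $1/2$. No larger exponent is possible for any driftless system with $m<n$
independent $C^1$ input fields, including the original Brockett integrator.
\end{abstract}

\section{Introduction}

The system
\begin{equation}\label{BI}
  \dot x_1=u_1,\quad \dot x_2=u_2,\quad \dot x_3=x_1u_2-x_2u_1
\end{equation}
is Brockett's example \cite{Brockett} of a controllable system that cannot be stabilized by a regular state feedback.
The obstruction applies to all continuous feedbacks, and also to discontinuous ones if solutions are taken in the
sense of Filippov \cite{Ryan}. A continuously differentiable control Lyapunov function (CLF) would produce such a
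feedback \cite{Artstein}. Hence (\ref{BI}) has no $C^1$ CLF, and neither does any driftless system with $m<n$
independent inputs (see also \cite{CLS}). Rifford \cite{Rifford01} excluded, in addition, locally Lipschitz functions
for which the decrease condition holds for all Clarke generalized gradients.

For this reason nonholonomic systems are treated with functions that have kinks. Asymptotically controllable systems
have continuous \cite{Sontag} and even semiconcave \cite{Rifford00} CLFs. Explicit nonsmooth CLFs for (\ref{BI}) are
discussed in \cite{MRS,Clarke}. In the absence of singular minimizers, stabilizing feedbacks that are smooth outside a
repulsive set of dimension at most $n-1$ were obtained in \cite{RT}.

The Speed-Gradient (SG) method \cite{F79} steers a system along the gradient, with respect to the control, of the rate
of change of a goal function. Dolgopolik and Fradkov \cite{DF} extended it to locally Lipschitz, directionally
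differentiable goal functions in order to handle (\ref{BI}). They used Clarke's function, which has kinks on a plane
and on the $x_3$-axis. For initial states off this axis they obtained convergence with an arbitrarily small control
that is continuous along the trajectory until the origin is reached.

The standard SG algorithm needs only that the gradient exist, and the convergence theorem \cite[Theorem~3.1]{DF} does
not require the speed gradient to be continuous. So one may ask whether the kinks can be removed altogether. The
results quoted above do not decide this even in the Lipschitz case, since the Clarke gradient of an everywhere
differentiable locally Lipschitz function can be an arbitrary convex body \cite{DDT}.

In this paper we show that for smooth systems with $m=n-1\ge3$ inputs, in which a first bracket supplies the missing
direction, the kinks can be removed near the origin, and that the best H\"older exponent of the resulting CLF is
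exactly $1/2$. To our knowledge, these are the first everywhere differentiable CLFs for nonholonomic systems. The
restriction on the exponent holds for all driftless systems with $m<n$ independent $C^1$ fields. In particular, a CLF
for (\ref{BI}) in the locally Lipschitz class used in \cite{DF} must have points of nondifferentiability. We do not
settle whether (\ref{BI}) itself has a differentiable CLF of lower regularity.

The restriction on the exponent is proved in Section~\ref{Sec_Lower}. Section~\ref{Sec_Main} contains the explicit
goal function and the analysis of the SG algorithm. The local result is derived in Section~\ref{Sec_Local}, and
Section~\ref{Sec_Two} returns to (\ref{BI}). Definitions are collected in Section~\ref{Sec_Prelim}.

\section{Preliminaries}\label{Sec_Prelim}

We write $|\cdot|$ for the Euclidean norm and $B(x,r)$ for an open ball. ``Smooth'' means $C^\infty$, and
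``differentiable'' means Fr\'echet differentiable at every point, with no continuity of the gradient assumed. Consider
the system
\begin{equation}\label{Sys}
  \dot x=X(x)u,\qquad x\in\R^n,\quad u\in\R^m .
\end{equation}
As in \cite{DF}, a solution of a closed-loop system is a locally absolutely continuous function that satisfies the
equation for almost all $t$.

Let $Q$ be differentiable on an open neighbourhood $D$ of the origin, with $Q(0)=0$ and $Q>0$ elsewhere. Its
\textit{speed gradient} is
$$
  g(x)=X(x)^T\nabla Q(x).
$$
We call $Q$ a \textit{differentiable CLF} if
\begin{equation}\label{A4}
  \inf_{x\in K}|g(x)|>0\quad\text{for every compact set } K\subset D\setminus\{0\}.
\end{equation}
It is \textit{global} if $D=\R^n$ and $Q$ is radially unbounded. Condition (\ref{A4}) is equivalent to the usual
inequality $\min_{|u|\le1}\nabla Q(x)^TX(x)u\le-W(x)$ with $W$ continuous and positive on $D\setminus\{0\}$. In the
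global case it is assumption~4 of \cite[Theorem~3.1]{DF} with an empty exceptional set.

We denote by $\deg(F,G)$ the Brouwer degree at zero of a continuous map $F$ on a bounded open set $G\subset\R^n$. It
depends only on the homotopy class of $F\colon\partial G\to\R^n\setminus\{0\}$. All maps of spheres, discs and
simplicial complexes below are continuous.

\section{Regularity of Differentiable Goal Functions}\label{Sec_Lower}

\begin{theorem}\label{Thm_Lower}
Let $X$ be of class $C^1$ near the origin, let $\rank X(0)=m<n$, and let $Q$ be a differentiable CLF for (\ref{Sys}).
Then in every neighbourhood of the origin there are a compact set $K\not\ni0$ and points $p_k\ne q_k$ of $K$ such that
$|p_k-q_k|\to0$ and
$$
  Q(p_k)-Q(q_k)\ge\kappa\,|p_k-q_k|^{1/2}
$$
with $\kappa>0$ independent of $k$. In particular, $Q$ is not locally H\"older continuous with an exponent greater
than $1/2$ in any punctured neighbourhood of the origin.
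\end{theorem}

The gradient of $Q$ need not generate a flow, so we first prove a substitute for deformation along gradient lines. The
induction over skeleta in its proof is the classical one for locally connected sets (cf.\ \cite{EW}).

\begin{lemma}\label{Lem_Def}
Let $f$ be continuous on an open set $\Omega\subset\R^N$, and let $v\ge0$ be smooth with compact support in $\Omega$.
Suppose that, on a neighbourhood of $\supp v$, the function $f$ is differentiable, $|\nabla f|\ge c>0$ and
$|\nabla v|\le c/2$. Let $O$ be an open set with $\{f\le v\}\subset O\subset\Omega$. Let $P$ be a finite simplicial
complex, $P_0$ a subcomplex, and $\phi\colon P\to\{f<v\}$ a map with $\phi(P_0)\subset\{f<0\}$. Then $\phi$ is
homotopic in $O$, relative to $P_0$, to a map into $\{f<0\}$.
\end{lemma}

\begin{proof}
Denote by $\mathrm{D}(k)$ the assertion of the lemma for $\dim P\le k$, and by $\mathrm{L}(k)$ the following one.
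\begin{quote}
If $F$ is differentiable near $x_0$, $F(x_0)=0$, and $|\nabla F|\ge c>0$ near $x_0$, then for all small $r>0$ every
map of the $k$-sphere into $\{F<0\}\cap B(x_0,r)$ extends to a map of the $(k+1)$-disc into $\{F<0\}\cap B(x_0,3r)$.
\end{quote}
Assertion $\mathrm{L}(-1)$ says that the last set is nonempty. It holds because $\nabla F(x_0)\ne0$. The lemma
therefore follows by induction from the next two implications.

\textit{Step 1: $\mathrm{L}(-1),\dots,\mathrm{L}(k-1)$ imply $\mathrm{D}(k)$.}
Let $I$ be the set of $t\in[0,1]$ such that $\phi$ is homotopic in $O$, relative to $P_0$, to a map into $\{f<tv\}$.
Then $1\in I$, and by compactness of $P$ no positive number is the least element of $I$. Thus it is enough to show that
$t_*=\inf I$ belongs to $I$. Put
$$
  F=f-t_*v,\qquad U=\{F<0\},\qquad Z=\{F=0\}\cap\supp v .
$$
The set $Z$ is a compact subset of $O$, and $|\nabla F|\ge c/2$ near $Z$. Choose $\varepsilon_k>0$ with
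$B(\zeta,\varepsilon_k)\subset O$ for all $\zeta\in Z$. By $\mathrm{L}(j-1)$ and compactness of $Z$, choose in turn
$\varepsilon_k>\varepsilon_{k-1}>\dots>\varepsilon_0>0$ so that, for all $\zeta\in Z$ and $1\le j\le k$, every map of
the $(j-1)$-sphere into $U\cap B(\zeta,2\varepsilon_{j-1})$ extends to a map of the $j$-disc into
$U\cap B(\zeta,\varepsilon_j)$.

Put $\delta=\varepsilon_0/4$. For $t\in I$ close to $t_*$, the set $\{f<tv\}\setminus U=\{0\le F<(t-t_*)v\}$ lies in
the $\delta$-neighbourhood of $Z$ (it is empty if $Z$ is). Fix such a $t$ and a corresponding map
$\phi_1\colon P\to\{f<tv\}$. Subdivide $P$ so that the image of every simplex has diameter less than $\delta$. Call a
simplex $\Delta$ bad if $\phi_1(\Delta)\not\subset U$, and in that case choose $\zeta_\Delta\in Z$ with
$\phi_1(\Delta)\subset B(\zeta_\Delta,2\delta)$. The remaining simplices form a subcomplex containing $P_0$, on which
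we put $\phi_2=\phi_1$.

Extend $\phi_2$ by induction on $j$ so that a bad $j$-simplex $\Delta$ is mapped into
$U\cap B(\zeta_\Delta,\varepsilon_j)$. For $j=0$ use $\mathrm{L}(-1)$. For $j\ge1$, a bad face $\Delta'$ of $\Delta$
satisfies $|\zeta_{\Delta'}-\zeta_\Delta|<\varepsilon_0$. Hence
$\phi_2(\partial\Delta)\subset U\cap B(\zeta_\Delta,2\varepsilon_{j-1})$, and the extension exists. On a bad simplex
the linear homotopy from $\phi_1$ to $\phi_2$ stays in $B(\zeta_\Delta,\varepsilon_k)\subset O$. Since
$\phi_2(P)\subset U$, we get $t_*\in I$.

\textit{Step 2: $\mathrm{D}(k)$ implies $\mathrm{L}(k)$.}
Put $l(x)=\nabla F(x_0)^T(x-x_0)$. For small $r$ we have $|\nabla F|\ge c$ and $|F-l|\le cr/8$ on
$\Omega=B(x_0,3r)$. Let $\phi$ map the $k$-sphere into $\{F<0\}\cap B(x_0,r)$, and choose $\delta\in(0,cr/4)$ with
$F\circ\phi<-\delta$. Take a smooth $\mu\colon\Omega\to[0,1]$ with compact support, equal to $1$ on $B(x_0,r)$, with
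$|\nabla\mu|\le2/r$. Apply $\mathrm{D}(k)$ to
$$
  f=F+cr/4,\qquad v=(cr/4-\delta)\mu,\qquad O=\{F<0\}\cap\Omega .
$$
It deforms $\phi$ within $O$ into $\{F<-cr/4\}\cap\Omega$. This set is contained in $\{l<-cr/8\}\cap\Omega$, which is
a convex subset of $O$. So $\phi$ is null-homotopic in $O$.
\end{proof}

We combine the lemma with the degree argument of \cite{KZ} and with doubling of variables, a device familiar from
viscosity solutions \cite{CIL}.

\begin{proof}[Proof of Theorem~\ref{Thm_Lower}]
Let $e$ be a unit vector with $X(0)^Te=0$. Projecting $e$ onto $\ker X(x)^T$ and rescaling, we obtain a $C^1$ field
$\nu$ near the origin with $X(x)^T\nu(x)=0$ and $\nu(x)^Te=1$. Fix a small ball $B$ centred at the origin, with closure
in $D$, and $M>0$ such that
$$
  \|X(y)\|\le M,\qquad |X(y)^T\nu(x)|\le M|y-x|\qquad\forall x,y\in B .
$$
Fix $0<\ell<\min_{\partial B}Q$. Level and sublevel sets of $Q$ are taken in $B$ from now on.

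\textit{Step 1: every map $\phi$ of a finite complex into $\{Q<\ell\}$ is homotopic in this set to the constant $0$.}
Choose $0<\ell_0<\ell_1<\ell$ such that $Q\circ\phi<\ell_1$ and $\{Q<\ell_0\}$ lies in a ball that is centred at the
origin and contained in $\{Q<\ell\}$. Let $\omega_1\colon B\to[0,1]$ be smooth, compactly supported in
$B\setminus\{0\}$, and equal to $1$ on $\{\ell_0/2\le Q\le\ell\}$. By (\ref{A4}) there is $\delta\in(0,\ell_0/2)$ such
that Lemma~\ref{Lem_Def} applies to $f=Q-t+\delta$, $v=\delta\omega_1$ and $O=\{Q<\ell\}$ for all
$t\in[\ell_0,\ell_1]$. It deforms a map into $\{Q<t\}$ to a map into $\{Q<t-\delta\}$. After finitely many steps
$\phi$ is deformed into the ball, where it contracts to $0$.

\textit{Step 2: doubling of variables.}
Choose a closed spherical shell $P\subset B\setminus\{0\}$ that contains $\{Q=\ell\}$ in its interior. Choose an open
set $\Omega_0\supset P$ and $r_0>0$ such that the closed $r_0$-neighbourhood $K$ of $\Omega_0$ lies in
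$B\setminus\{0\}$. Put $\kappa=\inf_K|g|/(4M)$. Fix $r\in(0,r_0)$, and on
$\Omega=\{(x,y)\colon x\in\Omega_0,\ |y-x|<r\}$ define
$$
  d_\varepsilon(x,y)=\Big(|y-x|^4+\big(\nu(x)^T(y-x)\big)^2+\varepsilon^4\Big)^{1/4},\qquad\varepsilon>0 .
$$
Since $|y-x|\le d_\varepsilon$ and $|\nu(x)^T(y-x)|\le d_\varepsilon^2$, we have
\begin{equation}\label{Pen}
  |X(y)^T\nabla_yd_\varepsilon|\le
  \frac{M|y-x|^3+\frac12M|\nu(x)^T(y-x)|\,|y-x|}{d_\varepsilon^3}\le2M .
\end{equation}
Let $\omega\ge0$ be smooth, supported in the interior of $P$, and equal to $1$ on $\{Q=\ell\}$. Let $\mu\ge0$ be
smooth and supported in $B(0,r)$, with $\mu(0)=1$. Put
$$
  f(x,y)=Q(y)-Q(x)+\kappa d_\varepsilon(x,y)-2\kappa\varepsilon\big(1-\omega(x)\big),\qquad
  v(x,y)=2\kappa\varepsilon\,\omega(x)\mu(y-x).
$$
By (\ref{Pen}), $|X(y)^T\nabla_yf|\ge2M\kappa$, and so $|\nabla f|\ge2\kappa$ on $\Omega$. For small $\varepsilon$ we
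have $|\nabla v|\le\kappa$. On the diagonal $f=v-\kappa\varepsilon$, and $v(x,x)=0$ for $x\in\partial P$. Apply
Lemma~\ref{Lem_Def} to $\phi(x)=(x,x)$ on a triangulation of $P$, with $P_0=\partial P$ and $O=\Omega$. We obtain a
map $(p,q)\colon P\to\Omega$ such that $f(p,q)<0$, and $p(x)=q(x)=x$ on $\partial P$. Extend $p$ and $q$ to $B$ by the
identity.

\textit{Step 3: the degree.}
The open set $G=\{x\in B\colon Q(p(x))<\ell\}$ contains the origin, and its closure lies in $B$. The map $p$ vanishes
only at the origin and is the identity near it. Hence $\deg(-p,G)=(-1)^n$. If $x\in\partial G$, then $Q(p(x))=\ell$.
It follows that $x\in P$, $\omega(p(x))=1$, and
\begin{equation}\label{Drop}
  Q(q(x))+\kappa d_\varepsilon(p(x),q(x))<\ell=Q(p(x)).
\end{equation}
By Step~1, applied on a polyhedral neighbourhood of $\partial G$, the restriction of $q$ to $\partial G$ is homotopic
to $0$ in $\{Q<\ell\}$. This set does not meet $p(\partial G)$, so $\deg(q-p,G)=(-1)^n$.

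For large $\lambda$ the map $q-p-\lambda e$ has no zeros and has degree $0$. Therefore $q(x)-p(x)=\lambda e$ for some
$x\in\partial G$ and $\lambda>0$. At this point $\lambda<r$ and $d_\varepsilon(p(x),q(x))\ge\lambda^{1/2}$, so
(\ref{Drop}) gives $Q(p(x))-Q(q(x))\ge\kappa\lambda^{1/2}$. It remains to let $r\to0$, as $K$ and $\kappa$ do not
depend on $r$.
\end{proof}

\section{Stabilization of Brockett Integrators with at Least Three Inputs}\label{Sec_Main}

\subsection{Problem Formulation}

Let $m\ge3$ and $n=m+1$. Write $x=(h,s,y,z)\in\R^2\times\R\times\R^{m-3}\times\R$ and $u=(u_1,u_2,u_3,u_y)$, and
consider the system
\begin{equation}\label{EBI}
  \dot h=(u_1,u_2),\quad\dot s=u_3,\quad\dot y=u_y,\quad
  \dot z=h_1u_2-h_2u_1+a(x)u_3+b(x)^Tu_y .
\end{equation}
Here $a\colon\R^n\to\R$ and $b\colon\R^n\to\R^{m-3}$ are smooth, and
\begin{equation}\label{Gauge}
  a(x)=0\ \text{ whenever } y=0,\qquad y^Tb(x)=0\ \text{ for all } x .
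\end{equation}
The second identity forces $b=0$ for $y=0$, so $a$ and $b$ are $O(|y|)$ on bounded sets. For $m=3$ the variable $y$ is
absent, $a=0$, and (\ref{EBI}) is (\ref{BI}) together with $\dot s=u_3$. The Heisenberg systems on $\R^{2k+1}$,
$k\ge2$, correspond to $a=y_1$ and $b=Jy$ with a suitable skew-symmetric matrix $J$.

We shall stabilize (\ref{EBI}) by the standard SG algorithm, or by its saturated form:
\begin{equation}\label{SG}
  u=-\gamma g(x)\qquad\text{or}\qquad u=-\gamma\frac{g(x)}{\sqrt{1+|g(x)|^2}},\qquad\gamma>0 .
\end{equation}
The second law satisfies $|u|\le\gamma$. Denote the $s$-axis by $\Lambda$.

\begin{theorem}\label{Thm_Main}
Let $m\ge3$ and let (\ref{Gauge}) hold. Then (\ref{EBI}) has a global differentiable CLF $Q$ with the following
properties.
\begin{enumerate}
\item The function $Q$ is smooth outside $\Lambda$, locally H\"older continuous with exponent $1/2$ on $\R^n$, and
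$|x|^2\le Q(x)\le100|x|^2$.
\item For either law (\ref{SG}), any $\gamma>0$ and any $x(0)\in\R^n$, the closed-loop system has exactly one solution
on $[0,\infty)$. The solution and the control along it are smooth functions of $t$. Moreover, $|x(t)|\le10|x(0)|$ and
$x(t)\to0$ as $t\to\infty$.
\end{enumerate}
\end{theorem}

The theorem follows from Propositions~\ref{Prp_Reg}--\ref{Prp_Sol}.

\subsection{Feedback Construction}

Identify $h$ with the complex number $h_1+ih_2=re^{i\varphi}$, and put $\sigma=(|h|^2+|y|^2)^{1/2}$. Subscripts on
scalar functions denote partial derivatives. For $z\ne0$ define
$$
  \theta(s,z)=z-\frac1{z^3}-\frac{e^s}{z|z|},\qquad R(s)=\frac2{1+e^{-s}},\qquad
  \rho(s,z)=\sqrt{\frac{R}{\theta_z}}=z^2\sqrt{\frac{R(s)}{3+2e^s|z|+z^4}} .
$$
Thus
\begin{equation}\label{Rho}
  \theta_s=-\frac{e^s}{z|z|},\qquad\rho^2\theta_z=R,\qquad
  \rho^2\le\frac{2z^4}{3+z^4}\le\min\{z^4,z^2,2|z|\}.
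\end{equation}
Introduce the rescaled variables and the Gaussian
$$
  w=\frac{he^{-i\theta}}{\rho}=\tau e^{i\psi},\qquad\eta=\frac y\rho,\qquad
  E=\exp\big(-|w-1|^2-|\eta|^2\big),
$$
so that $\tau=r/\rho$ and $\psi=\varphi-\theta$. Fix a smooth nondecreasing function $\chi$ that is equal to $0$ on
$(-\infty,1]$ and to $1$ on $[2,\infty)$. The goal function is
\begin{equation}\label{Goal}
  Q(x)=\begin{cases}
    s^2+\sigma^2\chi(\sigma/\rho)+50z^2(2-E), & z\ne0,\\
    s^2+\sigma^2, & z=0 .
  \end{cases}
\end{equation}
The speed gradient to be used in (\ref{SG}) is $g=(g^h,g^s,g^y)$, where
$$
  g^h=\nabla_hQ+Q_z(-h_2,h_1),\qquad g^s=Q_s+aQ_z,\qquad g^y=\nabla_yQ+Q_zb .
$$

\noindent{\em Remark~1}.~The function (\ref{Goal}) is essentially a quadratic form in which a narrow trench is dug
along the helical surface $h=\rho e^{i\theta}$, $y=0$. Admissible curves on this surface satisfy
$(1-R)\,dz=\rho^2\theta_s\,ds$. Since $R-1$ has the sign of $s$ and $-\theta_s$ has the sign of $z$, motion along the
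trench can decrease $|s|$ and $|z|$ together. The depth of the trench is $O(z^2)$, so it is invisible to first order on
$\Lambda$. Its width has the same order, so the slopes of its walls do not tend to zero. The use of small fast spirals
is borrowed from convex integration \cite{Gromov}.

\subsection{Properties of the Designed Control Law}

\begin{proposition}\label{Prp_Reg}
The function (\ref{Goal}) is differentiable on $\R^n$ and satisfies assertion~1 of Theorem~\ref{Thm_Main}. For $z=0$
one has $g=2(h,s,y)$. For $z\ne0$, uniformly on bounded sets,
\begin{equation}\label{Est}
  g=(0,2s,0)+O(\sigma)+O(e^{-\sigma/\rho}).
\end{equation}
\end{proposition}

\begin{proof}
We have $0\le Q-s^2\le\sigma^2+100z^2$. This gives $Q\le100|x|^2$, and shows that $Q$ is differentiable at every point
of $\Lambda$, with the same gradient as $s^2$. The inequality $Q\ge|x|^2$ is clear if $z=0$ or $\sigma\ge2\rho$. In the
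remaining case it follows from $\sigma^2\le4\rho^2\le4z^2$.

Write $Q=s^2+H+100z^2-50T$, where $H=\sigma^2\chi(\sigma/\rho)$ and $T=z^2E$. These functions extend continuously to
$z=0$ by $H=\sigma^2$ and $T=0$. They are smooth for $z\ne0$. Since $|(w,\eta)|=\sigma/\rho$,
\begin{equation}\label{Gauss}
  E\le\exp\big(-(\sigma/\rho-1)^2\big).
\end{equation}
Near a point with $z=0$ and $\sigma\ne0$ we have $H=\sigma^2$. There all derivatives of $T$ tend to zero as $z\to0$,
by (\ref{Gauss}) and because each derivative of $\theta$ and $1/\rho$ grows at most like a power of $1/|z|$. Hence $Q$
is smooth outside $\Lambda$, and $g=2(h,s,y)$ for $z=0$.

Now let $x$ range over a bounded set, with $z\ne0$. Then $\rho/z^2$ lies between two positive constants, and
$$
  \theta_s=O(z^{-2}),\quad\theta_z=O(z^{-4}),\quad\rho_s=O(\rho),\quad\rho_z=O(\rho/|z|).
$$
As $\chi'(\sigma/\rho)=0$ for $\sigma\ge2\rho$, we get $\nabla H=O(\sigma)$. Regard $E$ as a function of $(w,\eta)$ and
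put $E^*=\tau E_\tau+\eta^T\nabla_\eta E$. Then
\begin{equation}\label{TDer}
  T_s=-z^2\theta_sE_\psi-z^2\frac{\rho_s}\rho E^*,\qquad
  T_z=2zE-z^2\theta_zE_\psi-z^2\frac{\rho_z}\rho E^* .
\end{equation}
Together with (\ref{Gauss}) this gives
\begin{equation}\label{TEst}
  |\nabla_hT|+|\nabla_yT|+|T_s|+(\sigma+\rho)|T_z|=O(e^{-\sigma/\rho}).
\end{equation}
All coefficients of $Q_z$ in $g$ are $O(\sigma)$, so (\ref{Est}) follows.

The function $H$ is locally Lipschitz, and it remains to prove H\"older continuity of $T$. On a ball we have
$0\le T\le z^2$ and, by (\ref{TEst}), $|\nabla T|\le Cz^{-2}$. Take two points of the ball with
$\delta=|x-x'|\le1$ and $|z|\ge|z'|$. If $z^4\le16\delta$, then $|T(x)-T(x')|\le z^2\le4\delta^{1/2}$. Otherwise
$|z|>2\delta$, and integration along the segment gives $|T(x)-T(x')|\le4C\delta z^{-2}\le C\delta^{1/2}$.
\end{proof}

\begin{proposition}\label{Prp_A4}
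The function (\ref{Goal}) satisfies condition (\ref{A4}) with $D=\R^n$.
\end{proposition}

\begin{proof}
We have $E_\tau=-2(\tau-\cos\psi)E$ and $E_\psi=-2\tau E\sin\psi$. Let $z\ne0$. By (\ref{Gauge}),
\begin{equation}\label{Gy}
  y^Tg^y=y^T\nabla_yQ\ge100z^2|\eta|^2E .
\end{equation}
For $h\ne0$ the radial and angular components of $g^h$ are
\begin{equation}\label{Gr}
  g^r=H_r+100\frac{z^2}\rho(\tau-\cos\psi)E,\qquad g^\varphi=\frac{Q_\varphi}r+rQ_z,\qquad
  \text{where } Q_\varphi=-50z^2E_\psi .
\end{equation}

\textit{Step 1: an alternative.}
Put $\beta=se^{-s}$, and suppose that
\begin{equation}\label{Locus}
  \eta=0,\qquad\tau=\cos\psi>0,\qquad25|E_\psi|=|\beta| .
\end{equation}
We claim that if $s>0$, then
\begin{equation}\label{Alt}
  \text{either}\quad R\tau^2>1\qquad\text{or}\quad\tau^2\le\beta/400\ \text{ and }\ R\tau^2<1/2 .
\end{equation}
Indeed, $E=e^{\tau^2-1}\ge1/e$ and $\beta\le1/e$, so $\tau^2(1-\tau^2)\le(e\beta/50)^2<\beta/800$. Hence one of the
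numbers $\tau^2$ and $1-\tau^2$ is at most $\beta/400$. If it is $\tau^2$, then $R\tau^2<1/2$ because $R<2$. If it is
$1-\tau^2$, then $R\tau^2>1$ because $1-1/R=(1-e^{-s})/2\ge\beta/2$.

\textit{Step 2: $g(x)\ne0$ for $x\ne0$.}
This is clear for $z=0$. Suppose that $z\ne0$ and $g(x)=0$. By (\ref{Gy}), $y=0$. Also $h\ne0$, since at $h=0$, $y=0$
one has $|g^h|=100z^2/(e\rho)$. The term $H_r$ in (\ref{Gr}) is nonnegative and vanishes for $\tau\le1$. Therefore
$g^r=0$ implies $\tau=\cos\psi$. At such a point $\nabla H$, $E_\tau$ and $E^*$ vanish, and (\ref{TDer}) gives
$$
  g^s=2s-\theta_sQ_\varphi,\qquad Q_z=100z(2-E)-\theta_zQ_\varphi .
$$
From $g^s=0$ we get $Q_\varphi=-2\beta z|z|$, so (\ref{Locus}) holds. Since $r^2\theta_z=R\tau^2$,
\begin{equation}\label{Key}
  \frac{rg^\varphi}z=2\beta|z|(R\tau^2-1)+100(2-E)\rho^2\tau^2 .
\end{equation}
The last term is positive. If $s\le0$, then $\beta\le0$ and $R\tau^2\le1$, so (\ref{Key}) is positive. It is also
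positive if $s>0$ and $R\tau^2>1$. In the second case of (\ref{Alt}) the first term is less than $-\beta|z|$, while by
(\ref{Rho}) the last term is at most $200\cdot2|z|\cdot\beta/400=\beta|z|$. Thus $g^\varphi\ne0$ in all cases, a
contradiction.

\textit{Step 3: uniformity.}
The function $g$ is continuous outside $\Lambda$. So if (\ref{A4}) fails, then by Step~2 there is a sequence of points
that converges to $(0,s_0,0,0)$ with $s_0\ne0$, and along which $g\to0$. By Proposition~\ref{Prp_Reg}, eventually
$z\ne0$ and $\sigma/\rho$ is bounded. Pass to a subsequence along which $(w,\eta)$ converges. The ratio $z^2/\rho$ has a
positive limit, so (\ref{Gy}) gives $\eta\to0$. Hence $aQ_z=O(|\eta|)\to0$ by (\ref{TEst}), and (\ref{TDer}) yields
$$
  g^s=2s+50z^2\theta_sE_\psi+o(1).
$$
In the limit $25|E_\psi|=|s_0|e^{-s_0}\ne0$; in particular, the limit of $w$ is not zero. Now (\ref{Gr}) and
(\ref{TDer}) give
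$$
  g^r=100\frac{z^2}\rho(\tau-\cos\psi)E+o(1),\qquad
  g^\varphi=50\frac{z^2}\rho(R\tau^2-1)\frac{E_\psi}\tau+o(1).
$$
Consequently, the limit values satisfy (\ref{Locus}) with $s=s_0$, and $R(s_0)\tau^2=1$. For $s_0<0$ this is
impossible, since $R(s_0)<1$ and $\tau\le1$. For $s_0>0$ it contradicts (\ref{Alt}).
\end{proof}

The convergence theorem of \cite{DF} assumes that $Q$ is locally Lipschitz, so we treat the closed-loop system
directly.

\begin{proposition}\label{Prp_Sol}
Assertion~2 of Theorem~\ref{Thm_Main} holds for the goal function (\ref{Goal}).
\end{proposition}

\begin{proof}
Consider a solution while it stays in a fixed bounded set, and put $d=\max\{\sigma,|z|\}$. By
Proposition~\ref{Prp_Reg} the control is bounded, so $|\dot z|\le C\sigma$. If $\sigma\ge|z|>0$, then
$e^{-\sigma/\rho}\le\rho/\sigma\le z^2/\sigma\le\sigma$. Hence Proposition~\ref{Prp_Reg} gives
$|g^h|+|g^y|\le C\sigma$ whenever $\sigma\ge|z|$. For almost all $t$, the derivative of $d$ is the derivative of one of
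the functions $\sigma$, $|z|$ at which the maximum is attained. Therefore $|\dot d|\le C'd$ almost everywhere, and
\begin{equation}\label{Gron}
  e^{-C't}d(0)\le d(t)\le e^{C't}d(0).
\end{equation}

Let $x(0)\in\Lambda$. By (\ref{Gron}) every solution stays on $\Lambda$. There $g=(0,2s,0)$, and the system reduces to
$\dot s=-2\gamma s$ or $\dot s=-2\gamma s/\sqrt{1+4s^2}$. All the assertions follow.

Let $x(0)\notin\Lambda$. Outside $\Lambda$ the closed-loop system is smooth, and $\dot Q$ equals $-\gamma|g|^2$ or
$-\gamma|g|^2/\sqrt{1+|g|^2}$. Thus $|x(t)|^2\le Q(x(0))\le100|x(0)|^2$ as long as the solution stays outside
$\Lambda$. By (\ref{Gron}) it keeps a positive distance from $\Lambda$ on bounded time intervals. So it is defined for
all $t\ge0$ and is unique, and both $x(t)$ and $u(t)$ are smooth. If $Q(x(t))$ had a positive limit, then
Proposition~\ref{Prp_A4} would bound $\dot Q$ above by a negative constant, which is impossible. Hence $x(t)\to0$.
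\end{proof}

\noindent{\em Remark~2}.~There is no conflict with \cite{Brockett,Ryan}. The gradient of $Q$ exists everywhere, but
the feedback is discontinuous on $\Lambda$. Theorem~\ref{Thm_Main} uses the notion of solution adopted in \cite{DF},
and by \cite{Ryan} its stability assertion cannot be extended to Filippov solutions.

\section{Systems with One Nonholonomic Constraint}\label{Sec_Local}

The freedom in $a$ and $b$ makes (\ref{EBI}) a local normal form. This leads to the following result.

\begin{theorem}\label{Thm_Local}
Let $X$ be smooth and $m=n-1\ge3$. Suppose that the columns $X_i$ of $X$ are linearly independent at the origin, and
that the fields $X_i$ and $[X_i,X_j]$ span $\R^n$ there. Then, in a neighbourhood of the origin, (\ref{Sys}) has a
differentiable CLF that is H\"older continuous with exponent $1/2$. It has none with a larger exponent.
\end{theorem}

\begin{proof}
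The last assertion is Theorem~\ref{Thm_Lower}. For the first one we use the Darboux theorem, which says that a contact
structure on a three-dimensional manifold is the kernel of $dz-h_1dh_2+h_2dh_1$ in suitable coordinates centred at any
given point, and the argument of Gray's stability theorem (see \cite{Geiges} for both).

Let $\alpha$ be a nonvanishing smooth one-form near the origin that annihilates all $X_i$. The bracket condition means
that $\alpha\wedge d\alpha\ne0$ at the origin. Choose linear coordinates $(\xi,s,y)\in\R^3\times\R\times\R^{m-3}$ such
that, near the origin, $\alpha$ restricts to a contact form on every slice $(s,y)=\mathrm{const}$.

Since $d\alpha$ is nondegenerate on the contact planes of the slices, every vector field $V$ in the variables $(s,y)$
has a unique lift $\widetilde V$ such that $\alpha(\widetilde V)=0$ and $d\alpha(\widetilde V,\cdot)$ vanishes on these
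planes. The lift depends linearly on $V$ and defines a parallel transport between slices. The Lie derivative of
$\alpha$ along $\widetilde V$ is $d\alpha(\widetilde V,\cdot)$, whose restriction to a slice is a multiple of $\alpha$.
Hence the transport preserves the contact structures of the slices.

Take Darboux coordinates $(h,z)$ on the slice through the origin. Transport them along the $s$-axis, and then along
the rays $t\mapsto(s,ty)$. This gives smooth local coordinates $(h,s,y,z)$ in which $\alpha$ is a nonzero multiple of
$$
  dz-h_1dh_2+h_2dh_1-a\,ds-b^Tdy .
$$
In these coordinates $\partial_s$ is a lift on $\{y=0\}$, and $\sum_jy_j\partial_{y_j}$ is a lift everywhere. Both are
annihilated by $\alpha$, which is (\ref{Gauge}). Multiply $a$ and $b$ by a cutoff function equal to $1$ near the
origin, and apply Theorem~\ref{Thm_Main}. Near the origin the input fields of (\ref{Sys}) and (\ref{EBI}) differ by an
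invertible smooth matrix. Thus differentiability, H\"older continuity and condition (\ref{A4}) carry over to
(\ref{Sys}).
\end{proof}

\section{The Case of Two Inputs}\label{Sec_Two}

The construction of Section~\ref{Sec_Main} needs the third input. For (\ref{BI}), Theorem~\ref{Thm_Lower} excludes
locally Lipschitz differentiable CLFs. The next example shows that this conclusion depends on the uniformity in
(\ref{A4}), which is automatic for $C^1$ functions with nonvanishing speed gradient.

\begin{proposition}
There is a differentiable, locally Lipschitz, positive definite and radially unbounded function $Q$ on $\R^3$ whose
speed gradient for (\ref{BI}) vanishes only at the origin.
\end{proposition}

\begin{proof}
Use the coordinates $x=x_1$, $y=x_2$, $z=(x_1x_2-x_3)/2$. Then $\dot z=yu_1$ and $g=(Q_x+yQ_z,Q_y)$. Put
$$
  Q=x^6+y^2+z^2+\varepsilon(z)p(x,y),\qquad p=\frac{y^3}{y^2+x^4},\qquad\varepsilon=\frac{z^2}{100(1+z^2)},
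$$
with $p(0,0)=0$. Since $|p-y|\le x^2/2$, the function $p$ is differentiable at $(0,0)$ with gradient $(0,1)$.
Elsewhere
$$
  0\le p_y=\frac{y^2(y^2+3x^4)}{(y^2+x^4)^2}\le\frac{3y^2}{y^2+x^4},\qquad
  |p_x|=\frac{4|x|^3|y|^3}{(y^2+x^4)^2}\le2|x|p_y .
$$
So $Q$ is differentiable and locally Lipschitz. It is positive definite and radially unbounded because
$|\varepsilon p|\le|yz|/200$.

If $x=y=0$ and $z\ne0$, then $Q_y=\varepsilon\ne0$. If $y=0$ and $x\ne0$, then $Q_x+yQ_z=6x^5\ne0$. Finally, let
$y\ne0$ and $Q_y=0$. Then $z\ne0$ and $\varepsilon p_y=2|y|$, which gives $y^2+x^4\le\frac32\varepsilon|y|$. Hence $|y|$
and $x^2$ do not exceed $\frac32\varepsilon$, and in particular $|x|<|z|/5$. Therefore
$$
  |Q_x|\le6|x|^5+2\varepsilon|x|p_y\le(9\varepsilon+4)|xy|<|yz|,\qquad|Q_z|=|2z+\varepsilon'p|\ge|z|,
$$
and $Q_x+yQ_z\ne0$.
\end{proof}

\section{Conclusion}

Brockett's obstruction rules out a continuous gradient of a CLF, but it allows the gradient to exist at every point.
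For the integrators (\ref{EBI}) with at least three inputs, the standard SG algorithm with the goal function
(\ref{Goal}) stabilizes every initial state along a unique smooth trajectory, and its saturated form does so with an
arbitrarily small control. For these systems, and locally for those of Theorem~\ref{Thm_Local}, the best H\"older
exponent of a differentiable CLF is $1/2$.

Two questions are left open. The first is whether (\ref{BI}) has a differentiable CLF at all. The second is which
systems with several constraints have one, and with what exponent.

\end{document}
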